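# The optimal size of piecewise linear relaxations of NLPs with analytic equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear equations often describe a set that is flatter than they suggest. We determine how much a relaxation can gain from this. Consider finitely many real analytic equations on a polytope, and assume that a constraint qualification holds on a dense subset of the feasible region. We prove that the least number of convex sets, possibly overlapping, that cover the feasible region and violate the equations by at most $\varepsilon$ is $\Theta(\varepsilon^{-\rho})$. The exponent $\rho$ is rational. It is given by a fractional vertex cover problem on the Taylor monomials of the equations, after the best linear change of variables. The least number of binary variables in a mixed-binary linear or convex relaxation of this accuracy is $\rho\log_2(1/\varepsilon)+O(1)$. Second derivatives do not determine $\rho$: pairs of cubic equations yield the exponent $7/3$, and exponents with arbitrarily large denominators. When $2\rho$ is not an integer, every exact bilinear reformulation satisfying the same qualification has a strictly larger exponent.

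**Keywords:** Global optimization, piecewise linear relaxation, exact reformulation, bilinear, anisotropic approximation.

## 1. Introduction

This paper concerns Nonlinear Programs (NLPs) of the form

$$
[P]:\qquad \min_z\ \ell(z)\quad\text{subject to}\quad z\in\Omega,\quad h(z)=0,
$$

where $\ell$ is linear, $\Omega\subset\mathbb R^p$ is a bounded polyhedron, and $h=(h_1,\dots,h_m)$ is real analytic on a neighbourhood of $\Omega$. This includes the standard form of (Smith and Pantelides, 1999) when its terms are analytic. Nonlinear inequalities can be converted by slack variables, and our results then refer to the converted problem. We write

$$
S=\{z\in\Omega\mid h(z)=0\},\qquad S_\varepsilon=\{z\in\Omega\mid \|h(z)\|\le\varepsilon\},
$$

and assume that $S$ is non-empty.

Liberti and Pantelides (2006) observed that $S$ can contain more linear structure than its equations display. Their algorithm finds dilations in a bipartite graph and uses them to replace bilinear terms by linear "reduced RLT" constraints; see (Sherali et al., 2012) for polynomial programs. Their observation raises a basic question. How nonlinear is $S$ once all of its hidden linearity has been used?

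The number of nonlinear terms depends on the formulation, so we measure the cost of linearizing $S$ instead. An *$\varepsilon$-relaxation* is a finite family of convex subsets of $S_\varepsilon$ whose union contains $S$. Let $N(\varepsilon)$ be the least size of such a family. Minimizing $\ell$ over each member gives a point of $S_\varepsilon$ whose value is at most the optimum of $[P]$. Projections preserve convexity, so auxiliary variables cannot reduce the number of members below $N(\varepsilon)$.

**1.1 Example**

On a cube, consider the systems $w_j=x_j^2$ $(j\le n)$ and $w_j=x_jy$ $(j\le n)$. Each has $n$ products, and neither admits a reduced RLT constraint. The first needs on the order of $\varepsilon^{-n/2}$ pieces. The second needs only $O(\varepsilon^{-1})$, since it suffices to subdivide the range of $y$.

We determine the order of $N(\varepsilon)$ for every problem $[P]$ that satisfies a constraint qualification on a dense subset of $S$ (Theorem 2.1). The set $S$ may have any codimension and may have singular points. The answer is a rational power of $\varepsilon$, with no logarithmic factor.

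Piecewise linear relaxations are an established tool in global optimization (Geißler et al., 2012). Their optimal size is understood for smooth convex bodies (Dudley, 1974; Gruber, 1993) and for a single function with nonsingular Hessian (Pottmann et al., 2000; Cohen and Mirebeau, 2009). For systems, savings like those of Example 1.1 come from vertex covers of the graph of products (Hansen and Jaumard, 1992). We know of no earlier result giving the optimal order for general analytic systems.

Several ingredients come from other fields. Our linear program computes a reciprocal Newton distance (Varchenko, 1976). Its minimum over bases is a form of the G-stable rank of (Derksen, 2022; Jiang, 2022). The selection of a canonical optimum follows (Kempf, 1978). Invariant theory was used in (Gressman, 2019) to bound the part of a submanifold lying in a convex set of given volume. The main new step here is the upper bound. We prove that optimal local boxes at neighbouring points are automatically compatible, and that they can be assembled into a cover of optimal order, even near singularities.

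Section 2 defines the exponent and states the main theorem. Sections 3 and 4 prove the lower and upper bounds. Section 5 computes the exponent for a family of cubic problems, and Section 6 draws consequences for exact reformulations.

## 2. Basic concepts

Each $x\in S$ lies in the relative interior of one face $\Phi$ of $\Omega$, possibly $\Omega$ itself. Identify the affine hull of $\Phi$ with $\mathbb R^d$ and restrict $h$ to it. Put $T_x=\ker Dh(x)\subseteq\mathbb R^d$ and $n=\dim T_x$. We call $x$ *regular* if $S\cap\Phi$ is an analytic manifold of dimension $n$ near $x$. Our assumption is:

$$
\text{the regular points are dense in } S. \tag{R}
$$

Redundant equations are allowed. Assumption (R) holds if the linear independence constraint qualification holds on a dense subset of $S$. It holds for every system $w=f(\xi)$ in which no linear constraint involving $w$ is active. By Sard's theorem, it also holds for $h(z)=b$ for almost every $b$.

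For a $d\times d$ matrix $T$, write the Taylor expansion

$$
h(x+Tu)=\sum_{\alpha\in\mathbb N^d}H_\alpha(x,T)\,u^\alpha .
$$

Let $E$ be invertible, with columns $e_1,\dots,e_d$. Consider a box centred at $x$ whose side along $e_j$ has length of order $\varepsilon^{s_j}$. On this box, $u^\alpha$ has size $\varepsilon^{\alpha\cdot s}$. We therefore call $(E,s)$ *admissible* at $x$ if

$$
s\ge0,\qquad \alpha\cdot s\ge1\quad\text{whenever } H_\alpha(x,E)\ne0. \tag{1}
$$

Thus $s$ is a fractional vertex cover of the hypergraph of Taylor monomials, with variables counted with multiplicity. For regular $x$, define

$$
\tau(x)=\min\Big\{\sum_j s_j\ \Big|\ (E,s)\text{ admissible at }x\Big\},\qquad \rho(x)=\tau(x)-(d-n). \tag{2}
$$

The best box has volume of order $\varepsilon^{\tau(x)}$, and the $\varepsilon$-neighbourhood of $S\cap\Phi$ near $x$ has volume of order $\varepsilon^{d-n}$. This suggests the exponent

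$$
\rho=\max\{\rho(x)\mid x\text{ regular}\}. \tag{3}
$$

**2.1 Theorem**

*Assume (R). The extrema in (2) and (3) are attained, and $\rho$ is rational. As $\varepsilon\to0$, with constants depending on $\Omega$ and $h$:*

*(a) $N(\varepsilon)=\Theta(\varepsilon^{-\rho})$. The upper bound is attained by intersections of $\Omega$ with rotated boxes.*

*(b) Among mixed-binary convex formulations whose projection onto $z$ lies between $S$ and $S_\varepsilon$, the least number of binary variables is $\rho\log_2(1/\varepsilon)+O(1)$. Any number of continuous variables is allowed, and a linear formulation attains the bound.*

The volume comparison only explains the lower bound. The boxes are long and thin, and they rotate as $x$ moves. A large box through every point does not by itself give a small cover.

## 3. Fundamental properties

Fix a face $\Phi$ of dimension $d\ge1$, and let $S_\Phi$ be the set of regular points in its relative interior. Vertices of $\Omega$ need one piece each and have $\rho(x)=0$. The letters $c,C$ denote positive constants, $0<\varepsilon\le1$, and $\Lambda_\varepsilon=\operatorname{diag}(\varepsilon^{s_1},\dots,\varepsilon^{s_d})$.

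For small $r>0$, the Cauchy estimates bound $\sum_\alpha\|H_\alpha(x,E)\|(2r)^{|\alpha|}$ uniformly over $x\in S\cap\Phi$ and orthogonal $E$. If $(E,s)$ is also admissible at $x$, it follows that

$$
\|h(x+E\Lambda_\varepsilon u)\|\le C\varepsilon\qquad\text{for }\|u\|_\infty\le2r. \tag{4}
$$

We first show that finitely many Taylor coefficients suffice. This is a Bernstein inequality of a known kind (Françoise and Yomdin, 1997), and we include its proof.

**3.1 Lemma**

*There is an integer $D$ such that $J(x,T)=\max_{|\alpha|\le D}\|H_\alpha(x,T)\|$ satisfies the following, for all $x\in\Phi$ and $\|T\|\le1$:*

*(a) $\|H_\alpha(x,T)\|\le C_\alpha J(x,T)$ for every $\alpha$;*

*(b) $J(x,T)\le C\sup_{\|u\|\le1}\|h(x+Tu)\|$, whenever this ellipsoid lies in the domain of $h$.*

*Proof.* Put $\lambda=(x,T)$ and $g(\lambda,u)=h(x+Tu)$, and fix $\lambda_0$. The ring of analytic germs at $\lambda_0$ is Noetherian. Hence the ideal $I$ generated by the components of all the $H_\alpha$ is generated by those with $|\alpha|\le D_0$, for some $D_0$. Let $J_0$ be the corresponding maximum.

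Let $\mathcal O$ be the ring of analytic germs at $(\lambda_0,0)$. Each component of $g$ lies in $I\mathcal O+(u)^k$ for every $k$. By Krull's intersection theorem it lies in $I\mathcal O$. Thus $\|g(\lambda,u)\|\le CJ_0(\lambda)$ for $\lambda$ near $\lambda_0$ and $u$ in a small complex polydisc. The Cauchy estimates give (a) near $\lambda_0$, with $J_0$ in place of $J$.

The maps $g(\lambda,\cdot)/J_0(\lambda)$ with $J_0(\lambda)>0$ are uniformly bounded on the polydisc. Each has a coefficient of norm 1 and of order at most $D_0$. By Montel's theorem, no sequence of them tends to zero on the real points of the polydisc. This gives (b) near $\lambda_0$, again with $J_0$.

Finally, cover the compact parameter set by finitely many such neighbourhoods and let $D$ be the largest $D_0$. On each neighbourhood, $J_0\le J\le CJ_0$. □

Applying (a) to $T=E\Lambda_\varepsilon$ shows that, *for orthogonal $E$, it suffices to check (1) for $|\alpha|\le D$*. Note also that $J(x,TO)\le CJ(x,T)$ for every $T$ and every orthogonal $O$.

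A pair $(E,s)$ defines a *filtration* $F_t=\operatorname{span}\{e_j\mid s_j\le t\}$, $t\ge0$. By multilinearity, admissibility is equivalent to

$$
D^kh(x)(F_{t_1},\dots,F_{t_k})=0\quad\text{whenever }k\ge1,\ t_1+\dots+t_k<1. \tag{5}
$$

It therefore depends only on the filtration, and $E$ can always be taken orthogonal. Call an admissible pair *optimal* if it minimizes $\sum_js_j$ and, subject to this, the Euclidean norm $\|s\|$.

**3.2 Lemma**

*There is a finite set $\mathcal W\subset([0,1]\cap\mathbb Q)^d$ with the following properties at every $x\in S_\Phi$.*

*(a) Some optimal pair has $E$ orthogonal and $s\in\mathcal W$.*

*(b) All optimal pairs define the same filtration $F$.*

*(c) The space $T_x$ has a basis $v_1,\dots,v_n$ with $v_i\in F_{t_i}$, $t_i\ge0$ and $\sum_it_i=\rho(x)$.*

*Moreover, $\tau$ is lower semicontinuous on $S_\Phi$.*

*Proof.* For orthogonal $E$, the conditions (1) reduce to one of finitely many rational systems. Each is feasible, since $H_0=0$. Replacing $s_j$ by $\min(s_j,1)$ preserves feasibility, so the minimizers of $\sum_js_j$ form a rational polytope in $[0,1]^d$. Its point of least norm is rational. Let $\mathcal W$ be the set of these points. This proves (a).

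Any two flags of subspaces have a common adapted basis. Two optimal filtrations can therefore be written as $(E,s)$ and $(E,s')$ with the same $E$. Then $(E,(s+s')/2)$ is admissible and has the same sum. Its norm is smaller unless $s=s'$. This proves (b).

By (5) with $k=1$, every $e_j$ with $s_j<1$ lies in $T_x$. Complete these vectors to a basis of $T_x$, and give the added vectors weight 1. The total weight is $\tau(x)-(d-n)$, which proves (c).

Finally, let $x_i\to x$. Along a subsequence realizing $\liminf\tau(x_i)$, the pairs in (a) have the same $s$ and converging $E$. The limit pair is admissible at $x$. □

In particular, the extrema in (2) and (3) are attained and rational.

**3.3 Theorem**

*If $x_0\in S_\Phi$, then $N(\varepsilon)\ge c\,\varepsilon^{-\rho(x_0)}$ for all small $\varepsilon$.*

*Proof.* Fix an orthogonal $E_0$, and let $\mathcal A$ be the set of $\alpha$ with $|\alpha|\le D$ and $H_\alpha(x_0,E_0)\ne0$. Linear programming duality gives multipliers $\mu_\alpha\ge0$, $\alpha\in\mathcal A$, with

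$$
\sum_\alpha\mu_\alpha\alpha_j\le1\quad(j\le d),\qquad\sum_\alpha\mu_\alpha\ge\tau(x_0).
$$

For $(x,E)$ near $(x_0,E_0)$, the norms $\|H_\alpha(x,E)\|$, $\alpha\in\mathcal A$, are bounded away from zero. Suppose that $\|h\|\le\varepsilon$ on an ellipsoid with centre $x$, axes $E$ and semiaxes $\sigma_j\le1$. Lemma 3.1(b) gives $\sigma^\alpha\le C\varepsilon$ for $\alpha\in\mathcal A$. Hence

$$
\prod_j\sigma_j\le\prod_\alpha(\sigma^\alpha)^{\mu_\alpha}\le C\varepsilon^{\tau(x_0)}.
$$

The orthogonal group is compact, so this bound holds for all such ellipsoids in some closed ball $B\subset\Phi$ centred at $x_0$. By John's theorem, a convex body contains an ellipsoid with at least $d^{-d}$ times its volume. Thus every convex subset of $B$ on which $\|h\|\le\varepsilon$ has volume at most $C\varepsilon^{\tau(x_0)}$.

Now take an $\varepsilon$-relaxation with $N$ members. Intersect each member with the concentric ball $B'$ of half the radius, and take its $\varepsilon$-neighbourhood in $\mathbb R^d$. We obtain $N$ convex subsets of $B$ on which $\|h\|\le C\varepsilon$. They cover the $\varepsilon$-neighbourhood of $S\cap B'$, whose volume is at least $c\varepsilon^{d-n}$. Therefore $N\ge c\varepsilon^{d-n-\tau(x_0)}$. □

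## 4. Construction of an optimal relaxation

A set is called *definable* if it is described by a first-order formula in real polynomials and in analytic functions restricted to compact boxes. We use three standard facts (van den Dries and Miller, 1996; Yomdin and Comte, 2004). The first two also hold uniformly in definable families.

- **(T1)** From each non-empty member of a definable family, a point can be chosen definably.
- **(T2)** Outside a definable subset of smaller dimension, an $l$-dimensional definable set $W$ is an $l$-dimensional $C^1$ submanifold on which a given definable map is $C^1$. The frontier $\overline W\setminus W$ has dimension less than $l$.
- **(T3)** In a definable family, the finite members have bounded cardinality. The members of dimension at most $l$ lying in a fixed ball have bounded $l$-dimensional volume.

The set $S_\Phi$ is definable. Indeed, $x$ is regular exactly when $h$ vanishes near $x$ on the zero set of some $d-n$ of its components with independent gradients. Optimality of an orthogonal pair is definable by Lemmas 3.1 and 3.2.

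By (T1) and (T2), there are finitely many definable, relatively open sets $Y\subseteq S_\Phi$ with dense union and the following property. On each $Y$, the dimension $n$ is constant, and there are a fixed $s\in\mathcal W$ and a definable $C^1$ field of orthogonal matrices $E(x)$ such that $(E(x),s)$ is optimal at every $x\in Y$. We fix one such $Y$.

### 4.1. Compatibility of optimal boxes

The rotation of the frame is described by the 1-forms $\omega_{kj}=\langle e_k,de_j\rangle$ on $Y$. The next theorem says that, to first order, a box does not rotate out of itself when its centre moves inside it.

**4.1 Theorem**

*Let $x\in Y$ and $v\in F_{t_0}(x)$, where $0\le t_0<s_k-s_j$. Then $v\in T_x$ and $\omega_{kj}(v)=0$.*

*Proof.* Since $t_0<1$, we have $v\in T_x$. Choose $t$ with $t_0<t<s_k-s_j$.

*Two boxes at one point.* By (5), the term of order $i$ in the expansion of $h(x+\varepsilon^tv)$ vanishes unless $it_0\ge1$, in which case $it>1$. Thus $h(x+\varepsilon^tv)=o(\varepsilon)$. Since $x$ is regular, the implicit function theorem gives points

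$$
y=x+\varepsilon^tv+o(\varepsilon)\in Y.
$$

Put $T=E(x)\Lambda_\varepsilon$ and $T'=E(y)\Lambda_\varepsilon$. All weights are at most 1 and $v\in F_{t_0}(x)$, so $T^{-1}(y-x)\to0$. By (4), $\|h\|\le C\varepsilon$ on the ellipsoids with centre $y$ and matrices $rT$ and $rT'$. Lemma 3.1(b) gives

$$
J(y,T)=O(\varepsilon),\qquad J(y,T')=O(\varepsilon).
$$

*Their geometric mean.* Take a singular value decomposition $T^{-1}T'=O_1\Sigma O_2^{\mathsf T}$, and put $T''=TO_1\Sigma^{1/2}$. Since $T'O_2=TO_1\Sigma$,

$$
\|H_\alpha(y,T'')\|^2=\|H_\alpha(y,TO_1)\|\,\|H_\alpha(y,T'O_2)\|.
$$

Hence $J(y,T'')=O(\varepsilon)$. In the same way, the columns of $T''$ have norm at most 1, and $|\det T''|=\varepsilon^{\tau(x)}$.

Write $T''=E''\operatorname{diag}(\varepsilon^{s''_i})\,O$ with $E''$ and $O$ orthogonal. The last two properties show that $s''$ is bounded as $\varepsilon\to0$. Pass to a sequence $\varepsilon\to0$ along which $(E'',s'')\to(E^*,s^*)$. Then $s^*\ge0$ and $\sum_is_i^*=\tau(x)$.

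If $|\alpha|\le D$ and $H_\alpha(x,E^*)\ne0$, then $\varepsilon^{\alpha\cdot s''}=O(\varepsilon)$, so $\alpha\cdot s^*\ge1$. Thus $(E^*,s^*)$ is admissible at $x$, and optimality gives

$$
\|s^*\|\ge\|s\|. \tag{6}
$$

*Comparison.* Positive definite matrices carry the distance $\Delta(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$. Their geometric mean $P\#Q$ satisfies the semiparallelogram law (Bhatia, 2007, Chapter 6):

$$
\Delta(I,P\#Q)^2\le\tfrac12\Delta(I,P)^2+\tfrac12\Delta(I,Q)^2-\tfrac14\Delta(P,Q)^2 .
$$

For $P=TT^{\mathsf T}$ and $Q=T'T'^{\mathsf T}$ we have $P\#Q=T''T''^{\mathsf T}$. The law becomes

$$
\|\log\Sigma\|_F^2\le4\big(\|s\|^2-\|s''\|^2\big)\log^2(1/\varepsilon).
$$

By (6), $\|\log\Sigma\|_F=o(\log(1/\varepsilon))$ along our sequence, so $\|T^{-1}T'\|\le\varepsilon^{-o(1)}$. On the other hand, the $(k,j)$ entry of $T^{-1}T'$ is

$$
\varepsilon^{s_j-s_k}\langle e_k(x),e_j(y)\rangle=\varepsilon^{t+s_j-s_k}\big(\omega_{kj}(v)+o(1)\big).
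$$

The exponent $t+s_j-s_k$ is negative, so $\omega_{kj}(v)=0$. □

### 4.2. A covering lemma in the affine group

The derivatives of $E(x)$ may be unbounded near the frontier of $Y$. To avoid estimating them, we treat each box as a point of the group $G$ of invertible affine maps of $\mathbb R^d$, and count boxes by volume in $G$.

Write elements of $G$ as matrices $g=\begin{pmatrix}T&x\\0&1\end{pmatrix}$. Let $\eta_1,\dots,\eta_q$ be the $q=d^2+d$ entries of $T^{-1}dT$ and $T^{-1}dx$. Declaring these forms orthonormal defines a complete left-invariant Riemannian metric on $G$. Balls and volumes in the next lemma refer to this metric. The lemma adapts the Euclidean entropy bounds described in (Yomdin and Comte, 2004).

**4.2 Lemma**

*Let $(Z_\varepsilon)$ be a definable family of subsets of $G$, and let $V(\varepsilon)\ge1$. Suppose that, for each $l\ge1$, every definable family of $l$-dimensional $C^1$ submanifolds contained in $Z_\varepsilon$ has $l$-volume $O(V(\varepsilon))$. Then, for each fixed $\delta>0$, the set $Z_\varepsilon$ can be covered by $O(V(\varepsilon))$ balls of radius $\delta$.*

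*Proof.* The hypothesis passes to definable families of subsets. We use induction on the largest dimension $l$ of the $Z_\varepsilon$. The case $l=0$ follows from (T3). We may assume that $\delta$ is small.

On every tangent $l$-plane, there is a set $K$ of $l$ indices such that

$$
\|\xi\|\le C_0\|\eta_K(\xi)\|\quad\text{for all }\xi\text{ in the plane}. \tag{7}
$$

Here $\eta_K=(\eta_i)_{i\in K}$, and $C_0\ge1$ depends only on $d$. To see this, choose a largest minor and apply Cramer's rule.

By (T2), outside a family of smaller dimension, $Z_\varepsilon$ is a union of finitely many definable families of $l$-dimensional $C^1$ submanifolds, each satisfying (7) with a fixed $K$. Induction handles the part of smaller dimension. Let $W=W_\varepsilon$ be one of the submanifolds.

Its frontier in $G$ has dimension less than $l$. For each frontier point $g$, use (T1) to choose $g'\in W$ with $\|g^{-1}g'-I\|<\delta'$. Fix $\delta'$ so small that this forces $\operatorname{dist}(g,g')<\delta/4$. The chosen points form a definable family of subsets of $Z_\varepsilon$ of dimension less than $l$. By induction, they are covered by $O(V(\varepsilon))$ balls of radius $\delta/4$. The concentric balls of radius $\delta$ cover all points within $\delta/2$ of the frontier.

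Let $g$ be any other point of $W$, and translate on the left so that $g=I$. Then $W$ is closed in the open ball $B(I,\delta/2)$. Let $\pi$ be the projection onto the matrix entries indexed by $K$. At the identity, $d\pi=\eta_K$. For small $\delta$, (7) therefore gives

$$
\|\xi\|/(2C_0)\le\|d\pi(\xi)\|\le2\|\xi\|
$$

for all vectors tangent to $W$ in this ball. In particular, $\pi|_W$ is a local diffeomorphism there.

Every segment starting at $\pi(I)$ of length less than $\delta/(4C_0)$ lifts to $W$. Indeed, a partial lift has at most $2C_0$ times the length of the segment. It therefore has a limit inside the ball. The limit lies in $W$, so the lift can be continued.

Thus $\pi(W\cap B(I,\delta/2))$ contains a ball of fixed radius. It follows that $W\cap B(g,\delta/2)$ has $l$-volume at least $c$, independently of $g$ and $\varepsilon$. A maximal $\delta$-separated set of such points $g$ has at most $\operatorname{vol}_l(W)/c=O(V(\varepsilon))$ elements. The balls of radius $\delta$ around them complete the cover. □

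### 4.3. Assembling the relaxation

For non-empty $S_\Phi$, let $\rho_\Phi=\max_{x\in S_\Phi}\rho(x)$.

**4.3 Theorem**

*For each fixed $r>0$, the closure of $S_\Phi$ can be covered by $O(\varepsilon^{-\rho_\Phi})$ boxes $x+E\Lambda_\varepsilon[-r,r]^d$, where $x\in S_\Phi$, $E$ is orthogonal, and $(E,s)$ is admissible at $x$.*

*Proof.* A finite union of boxes is closed, so it suffices to cover each $Y$. Define the $C^1$ embedding

$$
g_\varepsilon:Y\to G,\qquad g_\varepsilon(x)=\begin{pmatrix}E(x)\Lambda_\varepsilon&x\\0&1\end{pmatrix}.
$$

Since $s$ is rational, $Z_\varepsilon=g_\varepsilon(Y)$ is a definable family. The forms $\eta_i$ pull back to

$$
\varepsilon^{-s_k}\langle e_k,dx\rangle\qquad\text{and}\qquad\varepsilon^{-(s_k-s_j)}\omega_{kj}.
$$

Each of these has the form $\varepsilon^{-b_i}\theta_i$, where $\theta_i$ is independent of $\varepsilon$ and vanishes on $F_t(x)\cap T_x$ for all $t<b_i$. For the first kind this follows from orthogonality. For the second it is Theorem 4.1.

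Suppose that $\theta_{i_1}\wedge\dots\wedge\theta_{i_l}\ne0$ at $x$. Expand a nonzero minor in the basis of Lemma 3.2(c). This gives distinct indices $j_1,\dots,j_l$ with $\theta_{i_a}(v_{j_a})\ne0$ for each $a$. Therefore

$$
b_{i_1}+\dots+b_{i_l}\le t_{j_1}+\dots+t_{j_l}\le\rho(x).
$$

By the Cauchy–Binet formula, every $l$-dimensional $C^1$ submanifold $Y'\subseteq Y$ satisfies

$$
\operatorname{vol}_l\,g_\varepsilon(Y')\le\varepsilon^{-\rho_\Phi}\operatorname{vol}_l\,g_1(Y').
$$

Since $E(x)$ is orthogonal, $\operatorname{vol}_l\,g_1(Y')$ is the Euclidean volume of $\{(E(x),x)\mid x\in Y'\}$. This set lies in a fixed ball. By (T3), its volume is bounded as $Y'$ runs through any definable family.

Lemma 4.2 now applies with $V(\varepsilon)=\varepsilon^{-\rho_\Phi}$. After doubling the radius, we may centre the balls at points $g_\varepsilon(x_i)$ with $x_i\in Y$. Choose $\delta$ so small that every element within $2\delta$ of the identity has its translation part in $[-r,r]^d$. If $g_\varepsilon(x)$ lies in the $i$-th ball, this applies to $g_\varepsilon(x_i)^{-1}g_\varepsilon(x)$. Hence $x\in x_i+E(x_i)\Lambda_\varepsilon[-r,r]^d$. □

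*Proof of Theorem 2.1.* Theorem 3.3 gives the lower bound in (a). For the upper bound, apply Theorem 4.3 to every face, with $r$ as in (4). By (R), the boxes cover $S$. Their intersections with $\Omega$ lie in $S_{C\varepsilon}$, and rescaling $\varepsilon$ proves (a).

A formulation as in (b) with $k$ binary variables projects to a union of at most $2^k$ convex sets. Hence $2^k\ge N(\varepsilon)$. Conversely, given $K$ boxes, assign them distinct codes $\chi_i\in\{0,1\}^{\lceil\log_2K\rceil}$, as in (Vielma and Nemhauser, 2011). Require that $z\in\Omega$, that $\chi$ be binary, and that $(z,\chi)$ be a convex combination of the points $(v,\chi_i)$ with $v$ a vertex of box $i$. The codes are vertices of a cube, so only one box can contribute to this combination. This proves (b). □

If $S_\Omega$ is already dense in $S$, the upper bound uses no other face, and so $\rho=\rho_\Omega$.

## 5. A detailed example

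Consider $5k$ variables, arranged in symmetric matrices $M_i=\begin{pmatrix}a_i&b_i\\b_i&c_i\end{pmatrix}$ and vectors $y_i\in\mathbb R^2$, for $i\le k$. Let $e=(1,0)^{\mathsf T}$. We study the two equations

$$
w=f(M,y)=\sum_{i=1}^kM_i\big(y_i+\det(M_{i^+})\,e\big), \tag{8}
$$

where the determinant is omitted if the successor $i^+$ is undefined. The variables $(M,y)$ range over $[-1,1]^{5k}$, and the bounds on $w$ are inactive. Then (R) holds and $\rho=\rho_\Omega$.

**5.1 Theorem**

*The exponent of (8) is as follows.*

*(a) If no successor is defined, then $\rho=2k$.*

*(b) If $k=1$ and $1^+=1$, then $\rho=7/3$.*

*(c) If $i^+=i+1$ for $i<k$ and $k^+$ is undefined, then*

$$
\rho=\frac{7k}3-\frac29\Big(1-\big(-\tfrac12\big)^k\Big).
$$

*In lowest terms, this number has denominator $2^{k-1}$.*

*Proof.* *All points are equivalent.* Fix $(M^0,y^0)$, with increments $(\Xi,\zeta)$. Write $\det(M_i^0+\Xi_i)=\det M_i^0+L_i(\Xi_i)+\det\Xi_i$, where $L_i$ is linear. The terms of degree at least 2 in the expansion of $f$ are

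$$
\sum_i\Xi_i\big(\zeta_i+L_{i^+}(\Xi_{i^+})e\big)+\sum_i\det(\Xi_{i^+})M_i^0e+\sum_i\det(\Xi_{i^+})\,\Xi_ie .
$$

For a $2\times2$ matrix, $\det(\Xi)I=\Xi\operatorname{adj}(\Xi)$, and $\operatorname{adj}(\Xi)$ is linear in $\Xi$. The first two sums therefore combine to $\sum_i\Xi_i\zeta_i'$, where $\zeta'-\zeta$ is linear in $\Xi$. The whole expression is then $f(\Xi,\zeta')$. After absorbing the linear terms into $w$, the expansion of $h=w-f$ at any feasible point differs from that at the origin by an invertible linear substitution. Hence $\rho=\rho(0)$.

*The coordinate basis is optimal at the origin.* Put $\beta_i=1+(-\tfrac12)^i\gamma$, with $\gamma=0$ in case (b). Multiply each variable by 2 raised to the following power.

| variable | $a_i$ | $b_i$ | $c_i$ | $y_{i1}$ | $y_{i2}$ | $w_1$ | $w_2$ |
|---|---|---|---|---|---|---|---|
| power | $\beta_i+\delta$ | $\beta_i$ | $\beta_i-\delta$ | $3-\beta_i$ | $3-\beta_i+\delta$ | $3+\delta$ | $3$ |

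Since $2\beta_{i^+}=3-\beta_i$, this map multiplies $h_1$ and $h_2$ by constants. It preserves admissibility, so by Lemma 3.2(b) it preserves the optimal filtration. For generic values of the free parameters, its eigenvalues are distinct. Every $F_t$ is therefore a coordinate subspace.

*The linear program.* Denote the weight of a variable by a bar. The weights of $w_1,w_2$ equal 1 and cancel against $d-n=2$. The monomials $a_iy_{i1}$, $c_iy_{i2}$ and $b_ib_{i^+}^2$ give

$$
\bar a_i+\bar y_{i1}\ge1,\qquad\bar c_i+\bar y_{i2}\ge1,\qquad\bar b_i+2\bar b_{i^+}\ge1 .
$$

Consequently

$$
\rho\ \ge\ 2k+\min\Big\{\sum_it_i\ \Big|\ t\ge0,\ \ t_i+2t_{i^+}\ge1\text{ whenever }i^+\text{ is defined}\Big\}. \tag{9}
$$

Conversely, take a minimizer $t$, which lies in $[0,1]^k$. Give the entries of $M_i$ weight $t_i$ and those of $y_i$ weight $1-t_i$. These weights are admissible and sum to $2k+\sum_it_i$. So (9) is an equality.

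The minimum is 0 in case (a) and $1/3$ in case (b). In case (c), take $t_1=0$ and $t_{i+1}=(1-t_i)/2$, so that $t_i=(1-(-\tfrac12)^{i-1})/3$. The multipliers $\mu_i=t_{k+1-i}$, $1\le i<k$, are dual feasible and have the same sum. Hence $t$ is optimal, and summation gives the formula. Each $t_i$ has denominator exactly $2^{i-1}$, which proves the last statement. □

Written out, case (b) is

$$
w_1=ay_1+by_2+a(ac-b^2),\qquad w_2=by_1+cy_2+b(ac-b^2). \tag{10}
$$

The first step of the proof shows that, for fixed $k$, all versions of (8) have linearly equivalent second derivatives at every point. Yet the exponents in (a) and (c) differ by $k/3-O(1)$. Thus no formula based on the pointwise Hessians alone, up to linear equivalence, gives $\rho$, even for two equations.

## 6. Consequences for exact reformulations

By an *exact reformulation* of $[P]$ we mean a problem $[P']$ of the same form whose feasible region $S'$ is mapped onto $S$ by a linear map $\pi$.

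**6.1 Theorem**

*If $[P]$ and an exact reformulation $[P']$ both satisfy (R), then $\rho'\ge\rho$. In particular, $\rho$ is the same for all descriptions of the set $S$ that satisfy (R).*

*Proof.* The map $h\circ\pi$ is analytic near $S'$ and vanishes on it. Near a regular point, and within its face, $S'$ is the zero set of components of $h'$ that form part of an analytic coordinate system. The components of $h\circ\pi$ are therefore analytic combinations of those of $h'$. So every pair admissible for $h'$ is admissible for $h\circ\pi$.

For small $r$, the estimate (4) then holds for $h\circ\pi$ on the $O(\varepsilon^{-\rho'})$ boxes covering $S'$. Project these boxes and intersect them with $\Omega$. This gives $N(C\varepsilon)=O(\varepsilon^{-\rho'})$, and Theorem 2.1 gives $\rho\le\rho'$. □

For bilinear problems, the exponent has a simpler description.

**6.2 Theorem**

*If $h$ has degree at most 2, then at every regular point*

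$$
\rho(x)=n-\tfrac12\max\{\dim U+\dim V\mid U\subseteq V\subseteq T_x,\ D^2h(U,V)=0\}, \tag{11}
$$

*where $U,V$ are subspaces. If the nonlinear constraints are $k$ bilinear equations $z_i=z_jz_l$, then $\rho(x)\le k$.*

*Proof.* In any basis, the conditions (1) have the forms $s_j\ge1$ and $s_j+s_l\ge1$, where possibly $j=l$. Such a vertex cover program has an optimum in $\{0,\tfrac12,1\}^d$ (Nemhauser and Trotter, 1974). For these weights, put $U=F_0$ and $V=F_{1/2}$. By (5), admissibility means exactly that $V\subseteq T_x$ and $D^2h(U,V)=0$. The sum of the weights is $d-\tfrac12(\dim U+\dim V)$, which gives (11).

For the last statement, choose one factor of each product, and let $U=V$ be their common kernel in $T_x$. □

A pair in (11) with $\dim U>n-\dim V$ is a basis-free analogue of a dilation: the directions in $U$ interact with fewer than $\dim U$ directions. By (Fortin and Reutenauer, 2004), $2\rho(x)$ is the noncommutative rank of the Hessians restricted to $T_x$.

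Theorems 6.1 and 6.2 have two consequences for exact bilinear reformulations satisfying (R). Each has at least $\rho$ bilinear terms. Each also has exponent at least $\lceil2\rho\rceil/2$. For example, relaxing any such reformulation of (10) requires at least $c\,\varepsilon^{-5/2}$ pieces, whereas $O(\varepsilon^{-7/3})$ suffice for (10) itself.

Although second derivatives do not determine the exponent, they always estimate it within a factor of two.

**6.3 Theorem**

*Assume (R). Let $\nu$ be the largest rank of $\sum_i\lambda_iD^2h_i(x)$ restricted to $T_x$, over all regular $x$ and all $\lambda\in\mathbb R^m$. Then $\nu/2\le\rho\le\nu$. If $m=1$, then $\rho=\nu/2$.*

*Proof.* Expand a nonzero $\nu\times\nu$ minor in the basis of Lemma 3.2(c). This gives $\nu$ nonzero entries $(i,j)$ in distinct rows and columns. Each has $t_i+t_j\ge1$ by (5). Summing gives $2\rho\ge\nu$.

For the upper bound, write $S_\Phi$ locally as the graph of an analytic map $f$ over a ball in $\mathbb R^n$. The restricted forms in the statement correspond to the Hessians of the linear combinations $\varphi$ of the components of $f$. Choose $\varphi$ attaining the largest rank $\nu'\le\nu$ on this ball. By analyticity, its Hessian has this rank on a dense open set.

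Let $\xi$ be in that set, and put $K=\ker D^2\varphi(\xi)$. When a Hessian has locally constant rank, the gradient is constant on $\xi+K$ near $\xi$ (Hartman and Nirenberg, 1959). So $K$ remains the kernel along this affine piece.

Suppose that $A$ has maximal rank in a linear space of symmetric matrices, and let $B$ be another member. The Schur complement of $A+tB$ on $\ker A$ is $tB|_{\ker A}+O(t^2)$. It must vanish, so $B|_{\ker A}=0$. It follows that all of $f$ is affine on $\xi+K$ near $\xi$.

Give weight 0 to the corresponding $n-\nu'$ tangent directions, and weight 1 to the others. This shows that $\rho(x)\le\nu'$ on a dense set. If $f$ is scalar, its gradient is constant along $\xi+K$, so weight $\tfrac12$ suffices for the other $\nu'$ tangent directions. Lower semicontinuity extends both bounds to all regular points. □

## 7. Concluding remarks

Under (R), the linearity hidden in a system of analytic equations is measured by one rational number. It is defined by a local covering problem, depends only on the feasible region, and gives the optimal order of a global relaxation. For rational polynomial data it is computable by real quantifier elimination, since $D$ can be taken to be the degree of $h$ and $\mathcal W$ can then be listed.

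The result has three limits. It is asymptotic in $\varepsilon$, and we have not bounded its constants in terms of the dimension. It concerns relaxations of the whole feasible region, whereas Branch-and-Bound can discard regions by using a particular objective. Finally, our boxes overlap. We do not claim that a triangulation, or a tree branching on hyperplanes in the original variables, attains the same exponent. The optimal order for those models, and for problems violating (R), is not settled here.
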